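\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{mechanism}[theorem]{Mechanism}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\soc}{\mathsf{sc}}
\newcommand{\mc}{\mathsf{mc}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Bounds for Deterministic Mechanisms\\ in Congested Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the congested facility location model of Peng and Zhou, one facility is placed on $[0,1]$, and an agent pays their distance to it plus a penalty for its proximity to competitors in the same group. The penalty is assumed small enough to keep costs single-peaked. We determine the best approximation ratio of deterministic strategyproof mechanisms for both objectives and all three types of misreporting in this model. For the social cost, where the optimum is known to be attainable if only locations are private, the ratio is $3/2$ if only group memberships are private and $(1+\sqrt5)/2$ if both are private. The latter result refutes a previously claimed lower bound of $2$. For the maximum cost, the ratio is $2$ if only locations are private, $14/9$ if only group memberships are private, and $13-2\sqrt{30}\approx2.046$ if both are private. Each of these five ratios improves the previous upper bound. We also show that the best randomized ratio for the social cost is $3/2$ whenever group memberships are private.
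\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

Placing a facility on a line is the basic problem of approximate mechanism design without money. If agents care only about distance, a deterministic strategyproof mechanism can minimize the social cost exactly and the maximum cost within a factor of $2$, and this factor is best possible~\cite{PT13}. Users of a shared facility, however, also care about who else can reach it easily. A sports hall next door is worth less to a team if its rivals live nearby and book the same court.

Peng and Zhou~\cite{PZ24} model this effect by dividing the agents on $[0,1]$ into groups of competitors. An agent's cost grows with their own distance to the facility and with the proximity of the facility to the rest of their group. A condition called \emph{Consistency of Aversion} bounds the second effect, so that each agent's own location remains a best location for them. Agents may misreport their locations, their groups, or both. With two objectives, this gives six settings. Peng and Zhou solve one of them exactly, leave gaps in four, and state matching bounds of $2$ in the sixth. We address the following question.

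\emph{In each setting, exactly how much efficiency must a deterministic mechanism give up in order to be strategyproof?}

\subsection{Our Contribution}

We answer the question in all the remaining settings, in the model of~\cite{PZ24} and under its Consistency of Aversion condition. We close the four gaps, and we show that the answer in the sixth setting is the golden ratio $\varphi=(1+\sqrt5)/2$ rather than $2$. As in~\cite{PZ24}, ratios are worst cases over the numbers of agents and groups and over the externality factors. Table~\ref{tab:sum} compares the bounds.

\begin{table}[htb]
\centering
\begin{tabular}{ll|ccc}
\toprule
 & & \multicolumn{3}{c}{Private information}\\
Objective & & Location only & Group only & Both\\
\midrule
Social Cost & \cite{PZ24} & $1$ & $[1.5,\ 2]$ & $2^{*}$\\
 & Exact ratio & $1$ & $3/2$ & $\varphi\approx1.618$\\
\midrule
Maximum Cost & \cite{PZ24} & $[2,\ 2.125]$ & $[1.094,\ 1.708]^{\dagger}$ & $[2,\ 3]$\\
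 & Exact ratio & $2$ & $14/9\approx1.556$ & $13-2\sqrt{30}\approx2.046$\\
\bottomrule
\end{tabular}
\caption{Ratios of deterministic strategyproof mechanisms. $^{*}$: the lower bound is incorrect; see Remark~\ref{rem:error}. $^{\dagger}$: the endpoints are $2(1+2\sqrt2)/7$ and $(29+20\sqrt{10})/54$; the latter is printed as $1.774$ in~\cite{PZ24}.}
\label{tab:sum}
\end{table}

\begin{itemize}
\item \textbf{Minimizing Social Cost:}
\begin{itemize}
\item \emph{Group-membership-only misreporting}: The mean of the middle half of the locations is $3/2$-approximate (Theorem~\ref{thm:iq}), which matches the lower bound of~\cite{PZ24}.
\item \emph{Unrestricted misreporting}: A median with truncated uniform phantoms is $\varphi$-approximate, and no deterministic strategyproof mechanism is better (Theorems~\ref{thm:gold} and~\ref{thm:gold-lb}).
\item \emph{Randomization}: In both of these settings, the best ratio of a randomized strategyproof mechanism is $3/2$ (Theorems~\ref{thm:iq} and~\ref{thm:iq-lb}).
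\end{itemize}
\item \textbf{Minimizing Maximum Cost:}
\begin{itemize}
\item \emph{Location-only misreporting}: Choosing the leftmost member of the most congested group is $2$-approximate (Theorem~\ref{thm:con}), which matches the classical lower bound.
\item \emph{Group-membership-only misreporting}: The midpoint mechanism of~\cite{PZ24} has ratio exactly $14/9$, and no deterministic strategyproof mechanism is better (Theorems~\ref{thm:mid} and~\ref{thm:mid-lb}).
\item \emph{Unrestricted misreporting}: Choosing the point between the extreme agents that is closest to $1/2$ is $(13-2\sqrt{30})$-approximate, and no deterministic strategyproof mechanism is better (Theorems~\ref{thm:half} and~\ref{thm:half-lb}). Thus congestion makes this setting strictly harder than the classical problem.
\end{itemize}
\end{itemize}
None of our lower bounds assumes anonymity or restricts where the facility may be placed.

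\subsection{Related Work}

Approximate mechanism design for facility location goes back to Procaccia and Tennenholtz~\cite{PT13} and is surveyed in~\cite{CFLLW21}. Externalities between pairs of agents are treated in~\cite{LMXZZ19}, and positive externalities within groups in~\cite{WZL24}. The closest work is~\cite{PZ24}. Besides the model, we take from it the identity~\eqref{eq:sc} and the two-point instance behind the lower bound of $3/2$. The value $14/9$ already occurs in one subcase of its analysis of the midpoint mechanism. The final profile in our proof of Theorem~\ref{thm:half-lb} has the shape of the hardest case in its proof of the bound $17/8$.

Our mechanisms are built from known ingredients. Medians with fixed phantom points are due to Moulin~\cite{Mou80}. Uniformly spaced phantoms, which we truncate, are studied in~\cite{CPS16,FPPV21,ALLW21}. Selecting a random order statistic is the idea of the Random Rank mechanism~\cite{ALSW22}; we restrict the rank to the middle half, and the expected location is then the interquartile mean of classical statistics. Guo and Zhou~\cite{GZ26} let the group of largest weight decide the location in order to approximate a weighted maximum distance without externalities, and Section~\ref{sec:mc-loc} applies the same principle to congestion. The mechanism in Section~\ref{sec:mc-both} is the Phantom-half mechanism of Golomb and Tzamos~\cite{GT17}, also called MidOrNearest~\cite{LAW23}; our contribution there is its ratio under congestion and the proof of optimality. Changing the reports of co-located agents one at a time is a standard device in lower bounds~\cite{LSWZ10,PZ24}.

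\section{Preliminaries}\label{sec:pre}

We use the model of~\cite{PZ24}. There are agents $N=\{1,\dots,n\}$ and $m$ groups with public externality factors $\alpha_1,\dots,\alpha_m\ge0$. Agent $i$ has type $r_i=(x_i,g_i)$, consisting of a location in $I=[0,1]$ and a group. A \emph{profile} is a list $\br=(r_1,\dots,r_n)$, and $G_j=\{i:g_i=j\}$ is the possibly empty set of members of group $j$. We write $x_{(1)}\le\dots\le x_{(n)}$ for the sorted locations and $d(a,b)=|a-b|$. A facility at $y\in I$ costs agent $i$
\[
c_i(y,\br)=d(y,x_i)+\alpha_{g_i}\sum_{k\in G_{g_i}\setminus\{i\}}\bigl(1-d(y,x_k)\bigr).
\]
We call $\beta_i=\alpha_{g_i}(|G_{g_i}|-1)$ the \emph{congestion} of agent $i$ and of their group. Consistency of Aversion amounts to the condition $\beta_i\le1$ for all $i$ \cite[Proposition~2.1]{PZ24}. Profiles satisfying it are \emph{admissible}, and the true profile is always admissible. The objectives are
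\[
\soc(y,\br)=\sum_{i\in N}c_i(y,\br)\qquad\text{and}\qquad \mc(y,\br)=\max_{i\in N}c_i(y,\br).
\]
We omit $\br$ when it is clear. A deterministic mechanism maps reported profiles to points of $I$, and a randomized mechanism maps them to distributions on $I$. Either may depend on $n$, $m$ and the factors $\alpha_j$.

\begin{definition}
A deterministic mechanism $f$ is \textbf{strategyproof} if
\[
c_i(f(r_i,\br'_{-i}),\br)\le c_i(f(\br'),\br)
\]
for every agent $i$, admissible true profile $\br$, and reported profile $\br'$ that agrees with $\br$ on all public information. A randomized mechanism is strategyproof if this holds in expectation. It is \textbf{universally strategyproof} if it is a lottery over deterministic strategyproof mechanisms.
\end{definition}

\begin{definition}
A mechanism is \textbf{$\rho$-approximate} if its (expected) objective value is at most $\rho$ times the minimum over $I$, for all $n,m,\alpha_1,\dots,\alpha_m$ and all admissible profiles. Its \textbf{approximation ratio} is the infimum of such $\rho$.
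\end{definition}

Our mechanisms for private groups ignore the reported groups, and our lower bounds involve only admissible profiles. Hence it is immaterial whether inadmissible reports are permitted. The lower bounds also use strategyproofness only when the other agents are truthful.

We need three elementary lemmas, which are proved in Appendix~\ref{app}. The second is Moulin's observation~\cite{Mou80} in the present model.

\begin{lemma}\label{lem:shape}
In an admissible profile, $|c_i(y)-c_i(z)|\le(1+\beta_i)d(y,z)$ for all $y,z\in I$. If $z$ lies between $x_i$ and $y$, then $c_i(y)-c_i(z)\ge(1-\beta_i)d(y,z)\ge0$.
\end{lemma}

\begin{lemma}\label{lem:sp}
Choose a set $S$ of agents, a finite list of points of $I$ (phantoms), and a rank $k$, using only public information. The mechanism that returns the $k$-th smallest entry among the phantoms and the reported locations of $S$ is strategyproof.
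\end{lemma}

\begin{lemma}\label{lem:move}
Let $f$ be deterministic and strategyproof. Let $\br,\br'$ be admissible profiles that differ only in the private information of agent $i$, and suppose that in $\br$ this agent has location $x_i$ and congestion $\beta_i<1$.
\begin{enumerate}
\item[(a)] If $x_i=0$, then $f(\br)\le f(\br')$. If $x_i=1$, then $f(\br)\ge f(\br')$.
\item[(b)] If $x_i=f(\br')$, then $f(\br)=f(\br')$.
\end{enumerate}
\end{lemma}

\section{Social Cost}\label{sec:social}

Collecting the terms that involve each location gives the identity of~\cite{PZ24},
\begin{equation}\label{eq:sc}
\soc(y)=\sum_{i\in N}\bigl(\beta_i+(1-\beta_i)d(y,x_i)\bigr).
\end{equation}
In particular, $\soc$ is convex in $y$. When groups are public, a weighted median is strategyproof and optimal \cite[Theorem~3.5]{PZ24}. We therefore turn to private groups.

\subsection{Public Locations and Private Group Memberships}

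We obtain a deterministic mechanism by averaging a randomized one.

\begin{mechanism}[Random-quantile Mechanism (RQ-M)]
Draw $Q$ uniformly from $[1/4,3/4]$ and output $x_{(\lceil nQ\rceil)}$.
\end{mechanism}

\begin{mechanism}[Interquartile-mean Mechanism (IQ-M)]
Output $2\int_{1/4}^{3/4}x_{(\lceil nq\rceil)}\,dq$, the expected output of RQ-M.
\end{mechanism}

\begin{theorem}\label{thm:iq}
IQ-M and RQ-M are both $3/2$-approximate for the social cost. IQ-M is strategyproof when only group memberships are private. RQ-M is universally strategyproof even when locations are private as well.
\end{theorem}

\begin{proof}
IQ-M ignores the groups, so no agent can affect it when locations are public. For each value of $Q$, RQ-M is strategyproof by Lemma~\ref{lem:sp}.

Fix an admissible profile and let $Y$ be the output of RQ-M. For $u\in I$, let $\lambda=\lambda(u)$ be the fraction of agents with $x_i\le u$, and put
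\[
A(u)=n(1-\lambda)+\sum_{i:\,x_i\le u}\beta_i,\qquad B(u)=n\lambda+\sum_{i:\,x_i>u}\beta_i .
\]
Then $n(1-\lambda)\le A\le n$ and $n\lambda\le B\le n$. Moreover,
\begin{equation}\label{eq:cut}
\soc(y)=\int_0^yB(u)\,du+\int_y^1A(u)\,du .
\end{equation}
Indeed, agent $i$ contributes $1$ to the integrand when $u$ lies between $x_i$ and $y$, and $\beta_i$ elsewhere, which adds up to their term in~\eqref{eq:sc}.

As $n\lambda$ is an integer, $Y\le u$ holds exactly when $Q\le\lambda$. This event has probability
\[
P(\lambda)=\min\{1,\max\{0,2\lambda-\tfrac12\}\}.
\]
The identity $\lambda/2-(2\lambda-\frac12)(1-\lambda)=2(\lambda-\frac12)^2$ shows that $P(\lambda)(1-\lambda)\le\lambda/2$ on $[0,1]$. Since $1-P(\lambda)=P(1-\lambda)$, we also have $(1-P(\lambda))\lambda\le(1-\lambda)/2$. Hence $C=PA+(1-P)B$ satisfies, for every $u$,
\begin{align*}
C-B&=P\,(A-B)\le P\,n(1-\lambda)\le n\lambda/2\le B/2,\\
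C-A&=(1-P)(B-A)\le(1-P)\,n\lambda\le n(1-\lambda)/2\le A/2 .
\end{align*}
Using~\eqref{eq:cut} twice, we conclude that
\[
\E[\soc(Y)]=\int_0^1C(u)\,du\le\frac32\int_0^1\min\{A(u),B(u)\}\,du\le\frac32\min_{z\in I}\soc(z).
\]
Finally, convexity gives $\soc(\E[Y])\le\E[\soc(Y)]$, which proves the bound for IQ-M.
\end{proof}

The matching deterministic lower bound is in \cite[Appendix~B]{PZ24}. Its instance also handles randomized mechanisms.

\begin{theorem}\label{thm:iq-lb}
If group memberships are private, then every strategyproof mechanism, deterministic or randomized, has ratio at least $3/2$ for the social cost, whether or not locations are public.
\end{theorem}

\begin{proof}
Let $\alpha_1=0$ and $\alpha_2=\beta\in(0,1)$. Place two agents at $0$ and two at $1$, all in group $1$. The two sides play symmetric roles, so suppose that the expected output is at most $1/2$. Transfer the agents at $0$ to group $2$, one at a time. After each transfer, the transferred agent has cost $\beta_i+(1-\beta_i)y$ with $\beta_i<1$, and can restore the previous profile by misreporting. The expected output therefore never increases.

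In the final profile, $\soc(y)=2+2\beta(1-y)$. The optimum is $2$, and the mechanism pays at least $2+\beta$ in expectation. Let $\beta$ tend to $1$.
\end{proof}

\subsection{Private Locations and Group Memberships}

An average can be manipulated once locations are private, so we use phantoms instead. Let $\theta=\varphi^{-2}\approx0.382$. From $\varphi^2=\varphi+1$ we get
\[
\theta=\frac1{1+\varphi},\qquad 1-\theta=\varphi-1,\qquad \theta=(\varphi-1)(1-\theta).
\]

\begin{mechanism}[Golden-phantom Mechanism (Gold-M)]
Output the median of the $2n-1$ numbers $x_1,\dots,x_n,p_1,\dots,p_{n-1}$, where
\[
p_k=\begin{cases}0&\text{if }k/n<\theta,\\ k/n&\text{if }\theta\le k/n\le1-\theta,\\ 1&\text{if }k/n>1-\theta.\end{cases}
\]
\end{mechanism}

\begin{theorem}\label{thm:gold}
With private locations and private group memberships, Gold-M is strategyproof and $\varphi$-approximate for the social cost.
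\end{theorem}

\begin{proof}
Strategyproofness follows from Lemma~\ref{lem:sp}. Let $y$ be the output and let $z\ne y$ be any other location. Since $p_{n-k}=1-p_k$, the mechanism commutes with the reflection of $I$, so we may assume $z<y$. Put $t=y-z\le y$. Let $k$ be the number of agents with $x_i\ge y$, and let $q=k/n$. We claim that
\begin{equation}\label{eq:q}
(1-q)\,t\le q\min\{\varphi t,\ \varphi-1\}.
\end{equation}

At least $n$ of the $2n-1$ numbers are at least $y$. Hence $k\ge1$, and at least $n-k$ phantoms are at least $y$. The phantoms are nondecreasing, so either $k=n$ or $p_k\ge y>0$. In both cases $q\ge\theta$, that is, $1-q\le\varphi q$. This gives the first bound in~\eqref{eq:q}. For the second, there are two cases.
\begin{itemize}
\item If $q\le1-\theta$, then $t\le y\le p_k=q$ and $1-q\le1-\theta=\varphi-1$. So $(1-q)t\le(\varphi-1)q$.
\item If $q>1-\theta$, then $(1-q)t\le\theta=(\varphi-1)(1-\theta)\le(\varphi-1)q$.
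\end{itemize}

By~\eqref{eq:sc}, $\soc(y)-\varphi\,\soc(z)=\sum_i\Delta_i$, where
\[
\Delta_i=\beta_i\cdot\bigl(-(\varphi-1)\bigr)+(1-\beta_i)\cdot\bigl(d(y,x_i)-\varphi\,d(z,x_i)\bigr)
\]
is a convex combination of two numbers. The first is negative, and the second is at most $t$ by the triangle inequality. Thus $\Delta_i\le t$ for every agent. If $x_i\ge y$, then $d(z,x_i)=d(y,x_i)+t$, so the second number is at most $-\varphi t$ and $\Delta_i\le-\min\{\varphi t,\varphi-1\}$. Summing and applying~\eqref{eq:q},
\[
\soc(y)-\varphi\,\soc(z)\le n\bigl((1-q)t-q\min\{\varphi t,\varphi-1\}\bigr)\le0.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:error}
Theorem~\ref{thm:gold} contradicts \cite[Theorem~3.9]{PZ24}, which states a lower bound of $2$ for this setting. That proof ends at a profile in which half of the agents are at $0$ with congestion $0$, and half are at a point $x$ with congestion $1$. It asserts that a ratio below $2$ forces the facility away from $x$. By~\eqref{eq:sc}, however, a location $y\in[0,x]$ has ratio $1+y$ on this profile. The argument therefore needs $x$ to be close to $1$, whereas the construction guarantees only $x>1/2$. Gold-M outputs $1/2$ on these profiles and has ratio $3/2$ there. The separate lower bound of $2$ for deterministic mechanisms that always output an agent's location \cite[Theorem~3.7]{PZ24} is not affected.
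\end{remark}

\begin{theorem}\label{thm:gold-lb}
With private locations and private group memberships, every deterministic strategyproof mechanism has ratio at least $\varphi$ for the social cost.
\end{theorem}

\begin{proof}
Fix integers $\ell>k\ge1$ and $\beta\in(0,1)$, and let $\alpha_1=0$ and $\alpha_2=\beta/(\ell-1)$. Place $\ell$ agents at $0$ and $k$ agents at $1$, all in group $1$. Let $p$ be the output.

\paragraph{Case 1: $p>0$.} Move the $k$ agents from $1$ to $p$, one at a time. By Lemma~\ref{lem:move}(b), the output remains $p$. Now $\soc(p)=\ell p$ and $\soc(0)=kp$, so the ratio is at least $\ell/k$.

\paragraph{Case 2: $p=0$.} Transfer the $\ell$ agents at $0$ to group $2$, one at a time. All congestions stay at most $\beta<1$. By Lemma~\ref{lem:move}(a), with $\br$ the profile after a transfer and $\br'$ the profile before it, the output remains $0$. Now $\soc(0)=\ell\beta+k$ and $\soc(1)=\ell$, so the ratio is at least $\beta+k/\ell$.

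\medskip
The ratio is thus at least $\min\{\ell/k,\beta+k/\ell\}$. As $\beta\to1$ and $\ell/k\to\varphi$, this tends to $\min\{\varphi,1+1/\varphi\}=\varphi$.
\end{proof}

\section{Maximum Cost}\label{sec:maximum}

Our three upper bounds share the following notation. Fix an admissible profile. Let $y$ be the output of the mechanism, $z$ an optimal location, and $i$ an arbitrary agent. Put
\[
M=\mc(z),\qquad t=d(y,z),\qquad s=d(y,x_i),\qquad \beta=\beta_i,\qquad D=\max_{k\in G_{g_i}}d(z,x_k).
\]
The next lemma reduces each analysis to inequalities among these five numbers.

\begin{lemma}\label{lem:radius}
We have
\begin{align}
M&\ge\beta+(1-\beta)D,\label{eq:M}\\
s&\le t+D,\label{eq:s}\\
c_i(y)&\le s+\beta,\label{eq:c1}\\
c_i(y)&\le(1-\beta)s+\beta+2\beta D.\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
Some member of $G_{g_i}$ is at distance $D$ from $z$, and all their competitors are within distance $D$ of $z$. This member pays at least $D+\beta(1-D)$ at $z$, which gives~\eqref{eq:M}. Inequality~\eqref{eq:s} is the triangle inequality. Each competitor $k$ of agent $i$ satisfies $d(x_i,x_k)\le2D$, so $d(y,x_k)\ge\max\{0,s-2D\}$. Substituting these two lower bounds into $c_i(y)$ gives~\eqref{eq:c1} and~\eqref{eq:c2}.
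\end{proof}

\subsection{Private Locations and Public Group Memberships}\label{sec:mc-loc}

\begin{mechanism}[Most-congested-group Mechanism (Con-M)]
Among the nonempty groups of largest congestion, take the one of smallest index. Output the location of its leftmost member.
\end{mechanism}

\begin{theorem}\label{thm:con}
When only locations are private, Con-M is strategyproof and $2$-approximate for the maximum cost.
\end{theorem}

\begin{proof}
The selected group depends only on public information, so Lemma~\ref{lem:sp} applies. Let $\beta^*\ge\beta$ be its congestion. One of its members is at $y$, at distance $t$ from $z$. Applying~\eqref{eq:M} to this group gives
\[
M\ge\beta^*+(1-\beta^*)t=t+\beta^*(1-t)\ge t+\beta(1-t).
\]
If $t\le1/2$, this implies $M\ge(1+\beta)t$, and Lemma~\ref{lem:shape} gives $c_i(y)\le c_i(z)+(1+\beta)t\le2M$. If $t>1/2$, it implies $M\ge(1+\beta)/2$, and~\eqref{eq:c1} gives $c_i(y)\le1+\beta\le2M$.
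\end{proof}

The classical deterministic lower bound of $2$~\cite{PT13} matches this. To recall it, take two agents at $0$ and $1$ with no externality, and suppose by symmetry that the output is $p\le1/2$. Moving the first agent to $p$ preserves the output by Lemma~\ref{lem:move}(b). The maximum cost is then $1-p$, while the optimum is $(1-p)/2$.

\subsection{Public Locations and Private Group Memberships}

Here the mechanism of Peng and Zhou turns out to be optimal. Proving this requires improving both of their bounds.

\begin{mechanism}[Middle-point Mechanism (Mid-M)~\cite{PZ24}]
Output $(x_{(1)}+x_{(n)})/2$.
\end{mechanism}

\begin{theorem}\label{thm:mid}
When only group memberships are private, Mid-M is strategyproof and $14/9$-approximate for the maximum cost.
\end{theorem}

\begin{proof}
Mid-M uses only public information, so it is strategyproof. Let $h=(x_{(n)}-x_{(1)})/2$. Then $s\le h\le1/2$. One of the extreme agents is at distance $h+t$ from $z$, so $M\ge h+t\ge s+t$. Together with~\eqref{eq:s}, this gives
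\begin{equation}\label{eq:mid}
2s\le M+D .
\end{equation}

\paragraph{Case 1: $\beta\le1/2$.} By~\eqref{eq:c1}, \eqref{eq:mid} and~\eqref{eq:M},
\[
c_i(y)\le\tfrac12M+\tfrac12D+\beta\le\tfrac12M+(1-\beta)D+\beta\le\tfrac32M .
\]

\paragraph{Case 2: $1/2<\beta\le2/3$.} Adding $(1-\beta)M\ge(1-\beta)(2s-D)$ to~\eqref{eq:M} gives $(2-\beta)M\ge\beta+2(1-\beta)s$. Also,
\[
(\tfrac12+\beta)\bigl(\beta+2(1-\beta)s\bigr)-(s+\beta)=\beta(\beta-\tfrac12)(1-2s)\ge0 .
\]
Hence $c_i(y)\le s+\beta\le(\frac12+\beta)(2-\beta)M$. The coefficient of $M$ increases for $\beta\le3/4$ and equals $14/9$ at $\beta=2/3$.

\paragraph{Case 3: $\beta>2/3$.} Let $D'=\min\{D,1/4\}$. Since $s\le1/2$, we have
\[
c_i(y)\le\tfrac12(1+\beta)+2\beta D',
\]
by~\eqref{eq:c2} if $D\le1/4$ and by~\eqref{eq:c1} otherwise. Therefore~\eqref{eq:M} gives
\[
\tfrac{14}9M-c_i(y)\ge\tfrac{14}9\bigl(\beta+(1-\beta)D'\bigr)-\tfrac12(1+\beta)-2\beta D' .
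\]
The right side is affine in $D'$. It equals $(19\beta-9)/18>0$ at $D'=0$ and $(3\beta-2)/18>0$ at $D'=1/4$, so it is positive throughout.

\medskip
In all cases $c_i(y)\le\frac{14}9M$.
\end{proof}

\begin{theorem}\label{thm:mid-lb}
When only group memberships are private, every deterministic strategyproof mechanism has ratio at least $14/9$ for the maximum cost, even with three agents and two groups.
\end{theorem}

\begin{proof}
Let $\alpha_1=0$ and $\alpha_2=2/3$. In the profile $\br$, the locations are $(0,\frac12,1)$ and the groups are $(1,2,1)$, so all congestions are $0$. The outer agents play symmetric roles, so suppose that the mechanism $f$ has $f(\br)\le1/2$. Obtain $\br'$ by transferring agent $3$ to group $2$. Lemma~\ref{lem:move}(a) gives $f(\br')\le f(\br)\le1/2$, and then Lemma~\ref{lem:shape} gives
\[
c_3(f(\br'),\br')\ge c_3(\tfrac12,\br')=\tfrac12+\tfrac23=\tfrac76 .
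\]
In $\br'$, a facility at $3/4$ costs agent $1$ exactly $3/4$, and costs each of the others $\frac14+\frac23\cdot\frac34=\frac34$. The ratio is at least $\frac76\big/\frac34=\frac{14}9$.
\end{proof}

\subsection{Private Locations and Group Memberships}\label{sec:mc-both}

Con-M relies on knowing the groups, and Mid-M relies on knowing the locations. When neither is known, we keep the facility between the extreme agents and within distance $1/2$ of everyone.

\begin{mechanism}[Phantom-half Mechanism (Half-M)~\cite{GT17}]
Output the point of $[x_{(1)},x_{(n)}]$ closest to $1/2$.
\end{mechanism}

The upper and lower bounds both lead to the function
\begin{equation}\label{eq:R}
R(\beta)=2+\frac{\beta(1-5\beta)}{1+\beta}=\frac{2+3\beta-5\beta^2}{1+\beta}=13-5(1+\beta)-\frac6{1+\beta}.
\end{equation}
By the AM--GM inequality, $R(\beta)\le13-2\sqrt{30}$ for $\beta\ge0$, with equality at $\beta=\sqrt{6/5}-1\approx0.095$.

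\begin{theorem}\label{thm:half}
With private locations and private group memberships, Half-M is strategyproof and $(13-2\sqrt{30})$-approximate for the maximum cost.
\end{theorem}

\begin{proof}
Half-M returns the median of the reported locations and $n-1$ phantoms at $1/2$, so Lemma~\ref{lem:sp} applies.

If $y>1/2$, all agents lie in $[y,1]$, and if $y<1/2$, they all lie in $[0,y]$. Thus $s\le1/2$ in these cases, as it is when $y=1/2$. Since $y\in[x_{(1)},x_{(n)}]$, some agent is at distance at least $t$ from $z$, so $t\le M$. By~\eqref{eq:s}, it follows that $s-D\le M$.

\paragraph{Case 1: $\beta\le1/3$.} Comparing coefficients verifies the identity
\[
(1+\beta)\bigl((1-\beta)s+\beta+2\beta D\bigr)=(1-5\beta^2)(s-D)+(1+3\beta)\bigl(\beta+(1-\beta)D\bigr)-2\beta^2(1-2s).
\]
Here $1-5\beta^2\ge0$ and $1-2s\ge0$. By $s-D\le M$ and~\eqref{eq:M}, the right side is at most $(2+3\beta-5\beta^2)M$. Hence~\eqref{eq:c2} gives $c_i(y)\le R(\beta)M\le(13-2\sqrt{30})M$.

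\paragraph{Case 2: $1/3<\beta\le1/2$.} By~\eqref{eq:c2} and~\eqref{eq:M},
\[
c_i(y)\le\tfrac12(1+\beta)+2\beta D\le2\beta+2(1-\beta)D\le2M .
\]

\paragraph{Case 3: $\beta>1/2$.} By~\eqref{eq:c1} and~\eqref{eq:M}, $c_i(y)\le\frac12+\beta\le2\beta\le2M$.

\medskip
As $2<13-2\sqrt{30}$, the bound holds in all cases.
\end{proof}

For the lower bound, we split four agents between the endpoints. The facility is at distance at least $1/2$ from one pair, and we turn that pair into competitors without letting the facility approach them.

\begin{theorem}\label{thm:half-lb}
With private locations and private group memberships, every deterministic strategyproof mechanism has ratio at least $13-2\sqrt{30}$ for the maximum cost, even with four agents and three groups.
\end{theorem}

\begin{proof}
Let $\beta=\sqrt{6/5}-1$, $\alpha_1=0$ and $\alpha_2=\alpha_3=\beta$. Start with locations $(0,0,1,1)$ and groups $(1,2,3,1)$, so that all congestions are $0$. Let $p$ be the output. We suppose $p\le1/2$. Otherwise, use the mirror image of the construction below, reversing the order of the agents and exchanging groups $2$ and $3$. Define
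\[
h=1-p\ge\tfrac12,\qquad D=\frac{h-\beta}{2-\beta},\qquad t=h-D .
\]
Then $0<D<1$ and $t=D+\beta(1-D)\ge D$. In particular, $1-2D=p+(t-D)$ lies in $[p,1]$. We change the profile in three steps, all of which preserve admissibility.
\begin{enumerate}
\item Move agent $1$ and then agent $2$ to $p$. By Lemma~\ref{lem:move}(b), the output remains $p$.
\item Move agent $3$ to $1-2D$. Before the move, this agent is at $1$ with congestion $0$. By Lemma~\ref{lem:move}(a), the output does not increase.
\item Transfer agent $4$ to group $3$. Before the transfer, this agent is at $1$ with congestion $0$, so again the output does not increase.
\end{enumerate}
The final profile has locations $(p,p,1-2D,1)$, groups $(1,2,3,3)$, and output $y\le p$.

A facility at $1-D$ costs agents $1$ and $2$ exactly $h-D=t$. It costs agents $3$ and $4$ exactly $D+\beta(1-D)=t$. So the optimum is at most $t$. On the other hand, by Lemma~\ref{lem:shape} and $D+\beta=t+\beta D$,
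\[
c_4(y)\ge c_4(p)=t+D+\beta\bigl(1-(t-D)\bigr)=2t+\beta(2D-t).
\]
The ratio is therefore at least $2+\beta(2D/t-1)$. Since $t/D=1-\beta+\beta/D$ and $D$ increases with $h$, the quotient $D/t$ is smallest at $h=1/2$, where it equals $(1-2\beta)/(1+\beta)$. By~\eqref{eq:R}, the ratio is at least
\[
2+\frac{\beta(1-5\beta)}{1+\beta}=R(\beta)=13-2\sqrt{30}.\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}

Together with the optimal mechanism of~\cite{PZ24} for the social cost with public groups, our results give the exact deterministic ratio in all six settings of congested facility location on $[0,1]$ under Consistency of Aversion. For both objectives, keeping both attributes private is strictly more costly than keeping either one private. Whenever groups are private, the best ratio is attained by a mechanism that never asks for them.

We have also determined the randomized ratios for the social cost, but not for the maximum cost. There, the agents' costs need not be convex or symmetric, so the classical incentive arguments for lotteries do not carry over directly. Another open direction is to find the exact ratios when all congestions are bounded by a given constant below $1$.

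\appendix
\section{Missing Proofs}\label{app}

\subsection*{Proof of Lemma~\ref{lem:shape}}
The externality term of $c_i$ is a sum of $|G_{g_i}|-1$ functions of the facility location, each of which is $\alpha_{g_i}$-Lipschitz. Its values at $y$ and $z$ thus differ by at most $\beta_i\,d(y,z)$. The distance term changes by at most $d(y,z)$, and $d(y,x_i)-d(z,x_i)=d(y,z)$ when $z$ lies between $x_i$ and $y$. Both claims follow, using $\beta_i\le1$.\qed

\subsection*{Proof of Lemma~\ref{lem:sp}}
Only the location reports of agents in $S$ can affect the output. Fix $i\in S$ and arbitrary reports of the others. Let $y$ be the output when $i$ is truthful, and $y'$ the output after a misreport.

Suppose $x_i<y$. At most $k-1$ entries are smaller than $y$, and the entry of agent $i$ is one of them. Changing this entry cannot increase their number, so $y'\ge y$. Symmetrically, $x_i>y$ implies $y'\le y$. Hence $y$ lies between $x_i$ and $y'$, which is also true if $x_i=y$. Lemma~\ref{lem:shape}, applied to the true profile, gives $c_i(y')\ge c_i(y)$.\qed

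\subsection*{Proof of Lemma~\ref{lem:move}}
In $\br$, agent $i$ can produce the reported profile $\br'$, so $c_i(f(\br),\br)\le c_i(f(\br'),\br)$. As $\beta_i<1$, Lemma~\ref{lem:shape} shows that $c_i(\cdot,\br)$ is strictly decreasing on $[0,x_i]$ and strictly increasing on $[x_i,1]$. Taking $x_i\in\{0,1\}$ gives (a). For (b), $f(\br')=x_i$ is the unique minimizer of $c_i(\cdot,\br)$, so $f(\br)=x_i$.\qed

\end{document}
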